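\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\GEN}{\mathbf{GEN}}
\newcommand{\IND}{\mathbf{IND}}
\newcommand{\CID}{\mathbf{CID}}
\newcommand{\DP}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\cA}{\mathsf A}
\newcommand{\cB}{\mathsf B}
\newcommand{\cC}{\mathsf C}
\newcommand{\cG}{\mathsf G}
\newcommand{\cO}{\mathsf O}
\newcommand{\cP}{\mathsf P}
\newcommand{\cR}{\mathsf R}
\newcommand{\br}{\bar\rho}

\title{Stability of ``Power-of-$d$'' Dispatching Can Depend Arbitrarily\\ on the Number of Servers per Class when $d\ge7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
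\maketitle

\begin{abstract}
A power-of-$d$ policy for a heterogeneous system is usually specified through server classes and probabilities, with no reference to the number of servers, and is then analyzed as that number tends to infinity. This leaves a basic question open: at which system sizes is a given policy stable?

We study this question for Poisson arrivals, exponential servers, classes of $m\ge d$ servers each, and static policies that see only the class and the idle/busy status of each queried server. For every $d\ge7$, every rational load in $(0,1)$, and \emph{every} set of values of $m$, we construct classes and a single policy that is stable when $m$ is in the set and transient otherwise. The server speeds can be arbitrarily close to one another. If all parameters must be rational, the sets of stable sizes that occur are exactly the $\Sigma^0_2$ sets. In particular, one rational policy is stable precisely when $m$ is prime, and deciding whether a rational policy is stable for all large $m$ is $\Sigma^0_4$-complete.

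Our policies are built for the purpose: they use many classes, query them non-uniformly, and may pass over an idle server in favor of a slower one. They recover $m$ exactly from a correlation of order $1/m$ that the mean-field limit discards.
\end{abstract}

\section{Introduction}

Server farms grow over time, and much of the appeal of power-of-$d$ dispatching is that the policy need not change when they do. The dispatcher queries $d$ servers and sends the job to one of them, using the same rule however many servers there are. Accordingly, such policies are usually analyzed with infinitely many servers and simulated at a few finite sizes, in the expectation that other large sizes behave similarly.

The framework of Abdul Jaleel, Doroudi, Gardner, and Wickeham~\cite{ADGW} makes this size-free description precise for heterogeneous systems. A \emph{querying rule} is a distribution over the mix of server classes to be queried, and an \emph{assignment rule} chooses among the queried servers. Their analysis centers on the \textbf{Class and Idleness Differentiated} ($\CID$) assignment rules, which see only the class of each queried server and whether it is idle. They give conditions, independent of the number of servers, under which various families contain a stable policy.

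We ask about individual policies. Fix the speeds, the class proportions, the load, and the policy, and vary only the number of servers. \emph{At which sizes is the system stable?} The dispatcher has no memory, never sees a queue length, and is not told the size of the system. One might therefore expect the answer to be the same at all sufficiently large sizes.

We show that there is no such regularity. Consider Poisson arrivals, exponential service, and classes of $m\ge d$ servers each, and call the set of stable values of $m$ the \emph{stability spectrum}. For each $d\ge7$ and each rational load below one, every subset of $\{d,d+1,\ldots\}$ is the spectrum of some policy with $\CID$ assignment, for a suitable choice of classes (Theorem~\ref{thm:any}). With rational parameters only countably many sets can occur, and we identify them exactly as the $\Sigma^0_2$ sets (Theorem~\ref{thm:rational}). These include the even numbers and the primes.

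The results concern the full $\CID$ family. Our rules are not among the pruned rules over which~\cite{ADGW} optimizes, which never prefer a slower server to a faster idle one.

Two ideas drive the proof. First, a balance equation for two small groups of servers yields statistics, observable in a single query, whose stationary means determine $m$ exactly. Second, other groups of servers can compute with these means, in a way that recovers from any initial state and tolerates the fact that the $m$ servers of a class do not empty together. Section~\ref{sec:model} states the results, Section~\ref{sec:policy} presents the policy, and Section~\ref{sec:analysis} analyzes it, without any assumption of asymptotic independence. Section~\ref{sec:finding} completes the proofs, and Section~\ref{sec:conclusion} lists open problems.

\section{Literature review}

The power-of-$d$ paradigm for queues goes back to~\cite{Mitz,VDK}. When each job joins the shortest of the queues available to it, stability is governed by explicit load conditions on subsets of servers~\cite{Bramson,FC}. With heterogeneous speeds, uniform querying can shrink the stability region~\cite{HM,MM}. Further stability conditions are known for policies based on queue-length rankings~\cite{LZ,MP}. In several of these works the stability threshold depends on the number of servers, through an explicit inequality. We know of no earlier attempt to describe which sets of stable sizes are possible.

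A second stream of work compares finite systems with their mean-field limits. Baccelli, Rybko, Shlosman, and Vladimirov~\cite{BRSV} study networks that are transient at finite sizes although their mean-field limit has an equilibrium. Gast and Van Houdt~\cite{GVH} compute the first-order finite-size correction to mean-field predictions. Our policy measures a correction of this kind and amplifies it.

A third stream concerns undecidability. Gamarnik~\cite{Gam} and Gamarnik and Katz~\cite{GK1,GK2} embed counter machines in constrained random walks, queueing networks, and the Skorokhod problem, in each case with deterministic dynamics. Recently, Baeumer and Kresin~\cite{BK} proved that stationarity is undecidable for signed ReLU Hawkes processes. These are the closest results in method. In them, the input of the computation is written into the parameters or the initial state. Here the parameters are fixed, the initial state is arbitrary, and the input is the number of exchangeable copies of each server.

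Further from queueing, population protocols compute properties of a crowd of anonymous agents. The predicates that they stably compute are semilinear~\cite{AAER}, whereas stochastic reaction networks are universal if a small error probability is allowed~\cite{SCWB}.

We borrow several standard devices. The simulation of machines by piecewise linear maps, and the storage of an arbitrary bit sequence in one real number, come from~\cite{KCG,SS}. Instability through a growing cycle of queues comes from~\cite{RS}, and our drift argument follows the fluid-scale approach of~\cite{Dai,RS}.

\section{Model and framework}\label{sec:model}

\subsection{Preliminaries}

We use the model of~\cite{ADGW} with equal class sizes. There are $s$ classes of $m\ge d$ servers each, and each server has its own queue. Service at a class-$j$ server is exponential with rate $\mu_j$. The speeds are distinct and have average $1$. Jobs arrive as a Poisson process of rate $\lambda sm$, so $\lambda$ is the load.

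A querying rule in the family $\GEN$ is a distribution $p$ on class mixes $\boldsymbol d=(d_1,\ldots,d_s)$ with $\sum_jd_j=d$. For each job, the dispatcher draws a mix and queries $d_j$ distinct, uniformly chosen servers of each class $j$. The rule is in the subfamily $\IND$ if the classes of the $d$ queried servers are drawn independently, not necessarily from the same distribution.

Let $\boldsymbol a$ count the idle queried servers of each class. An assignment rule in $\CID$ selects a queried class $j$ with probability $\alpha_j(\boldsymbol a,\boldsymbol d)$. The job then goes to a uniformly chosen idle queried server of that class if there is one, and to a uniformly chosen busy one otherwise. We write $\DP{\IND}{\CID}$ and $\DP{\GEN}{\CID}$ for the resulting families of policies.

\subsection{Stability spectra}

A \emph{design} consists of $s$, $d$, $\lambda$, the speeds, and a policy $(p,\alpha)$ in $\DP{\GEN}{\CID}$. It does not include $m$. It is \emph{rational} if all of these numbers are rational. For each $m$, the queue lengths form a Markov chain $X$ in which the empty state can be reached from every state.

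\begin{definition}
A design is \emph{stable} at size $m$ if $X$ has a stationary distribution, or equivalently, if the empty state is positive recurrent. It is \emph{transient} at size $m$ if the empty state, and hence every state, is transient. Its \emph{stability spectrum} is the set of $m\ge d$ at which it is stable.
\end{definition}

\begin{theorem}\label{thm:any}
Fix $d\ge7$, a rational $\lambda\in(0,1)$, and $\delta>0$. For every set $\Ecal\subseteq\{d,d+1,\ldots\}$ there is a design with these values of $d$ and $\lambda$, with a policy in $\DP{\IND}{\CID}$, and with speeds within a factor $1+\delta$ of one another, such that:
\begin{enumerate}
\item for $m\in\Ecal$ it is stable, has finite mean response time, and empties in finite expected time from every state;
\item for every other $m\ge d$ it is transient.
\end{enumerate}
If $\Ecal$ is decidable, the design can be taken to be rational.
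\end{theorem}

Recall that a set is $\Sigma^0_2$ if it has the form $\{m\colon\exists a\,\forall b\ Q(m,a,b)\}$ with $Q$ decidable. The $\Sigma^0_4$ sets are defined likewise with four alternating quantifiers.

\begin{theorem}\label{thm:rational}
Fix $d\ge7$ and a rational $\lambda\in(0,1)$. A subset of $\{d,d+1,\ldots\}$ is the stability spectrum of a rational design with these values of $d$ and $\lambda$ if and only if it is $\Sigma^0_2$.
\end{theorem}

\begin{corollary}\label{cor:large}
For such $d$ and $\lambda$, deciding whether a rational design is stable for all sufficiently large $m$ is $\Sigma^0_4$-complete.
\end{corollary}

\subsection{Overview of the construction}

Our classes fall into four groups. The \emph{sinks} absorb the jobs that are not needed elsewhere. The \emph{gauge}, consisting of classes $\cP$ and $\cR$, measures $m$. The \emph{ring}, consisting of classes $\cA$, $\cB$, and $\cC$, passes a backlog around a cycle. The \emph{processor} runs a program.

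Suppose that each server of $\cA$ holds about $N$ jobs. While $\cA$ drains, readings from the gauge accumulate in the processor. While $\cB$ drains, the processor runs on the order of $\log N$ steps of the program on input $m$. While $\cC$ drains, the processor is erased, and the program's answer determines whether $\cA$ receives a larger backlog or none.

\section{Formal presentation of the policy}\label{sec:policy}

\subsection{Programs}

A \emph{gate} is a function of a nonnegative vector $y$ of the form $y_i$, $y_i\wedge y_l$, or $(y_i-y_l)^+$, where $i\ne l$.

\begin{definition}
A \emph{program} consists of a finite set of registers, including two called $U$ and $H$; a map $\Phi$, each coordinate of which is a nonnegative integer combination of gates; and nonnegative vectors $v,w$. Its run on input $m$ is given by $y^1=v+mw$ and $y^{n+1}=\Phi(y^n)$. We require that $y^n_U=1$ and $y^n_H\in\{0,2\}$ for all $m,n\ge1$. The \emph{flag} is \emph{up} at step $n$ if $y_H^n=2$, and \emph{down} otherwise.
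\end{definition}

Fix a program. Let $L\ge6$ be an integer that is at least the sum of all coefficients of $\Phi$ and all entries of $v$ and $w$. Put $\gamma=L^{-100}$ and $\theta=\gamma^{20}$. We add five registers: a \emph{clock} $K$, a \emph{fuse} $F$, and \emph{inputs} $I_+,I_-,I_0$. On the enlarged set define a map $\Psi$ by $\Psi_K(x)=\gamma x_K$, $\Psi_F(x)=\theta x_F$, $\Psi_i(x)=0$ for the inputs, and
\[
\Psi_i(x)=\frac\gamma L\Big(\Phi_i(x)+v_i\,(x_{I_+}-x_{I_-})^++w_i\,x_{I_0}\Big)
\]
for the program registers. The coefficients of each $\Psi_i$ sum to at most $\gamma$, and those of all the $\Psi_i$ together sum to at most $3\gamma$.

Write $\bar z=1-z$. Let $\widehat\Psi_i(z)$ be the polynomial obtained from $\Psi_i$ by replacing the gates $x_j$, $x_j\wedge x_l$, and $(x_j-x_l)^+$ with $z_j$, $z_jz_l$, and $z_j\bar z_l$, respectively. Then
\begin{equation}\label{eq:layer}
\int_0^\infty\widehat\Psi_i\big((I\{x_l>t\})_l\big)\,dt=\Psi_i(x),
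\end{equation}
where $I\{\cdot\}$ is an indicator. Thus $\Psi$ can be evaluated by draining queues at unit rate and watching only which of them are busy.

\subsection{Classes and arrival rates}

The processor consists of two output classes $\cO,\cG$ and four \emph{banks}, indexed by $r$ modulo $4$. Bank $r$ has one class $(r,i)$ for each register $i$. Let $s_0$ be the total number of gauge, ring, and processor classes.

Decrease $\delta$ so that $\delta\le1$ and $\lambda(1+\delta)<1$. All classes, including the sinks added below, receive distinct rational speeds in $[1,1+\delta]$. The total arrival rate is $\Lambda m$, where $\Lambda=\lambda\sum_j\mu_j$. A change of time unit restores the normalization of Section~\ref{sec:model}.

Let $\rho_j$ denote the \emph{current} fraction of busy servers in class $j$. We first specify the rate at which each server should receive jobs.

\paragraph{The gauge.}
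An idle $\cP$ server receives jobs at rate $1$, and an idle $\cR$ server at rate $\rho_\cP$. Busy gauge servers receive none. Sample two distinct $\cP$ servers and one $\cR$ server uniformly, and let $\pi_1,\pi_2,\pi_3$ indicate whether they are busy. Averaging over this sample, define the following functions of the state:
\begin{gather*}
g_{I_+}=\tfrac18(\mu_\cP+\mu_\cR)\,\ep[\pi_1\pi_3\mid X],\qquad
g_{I_-}=\tfrac18\,\ep[\bar\pi_1\pi_3+\pi_1\pi_2\bar\pi_3\mid X],\\
g_{I_0}=\tfrac18\,\ep[\pi_1\bar\pi_2\bar\pi_3\mid X].
\end{gather*}
All three lie in $[0,\frac12]$. Also set $g_K=1$, $g_F=\frac12$, and $g_i=0$ for the program registers.

\paragraph{The ring and the processor.}
Each of these classes $j$ has a \emph{feed} $f_j\ge0$ and a \emph{hold} $h_j\in[0,1]$. Each of its servers receives jobs at rate $f_j+(\mu_j-1+h_j)I\{\text{it is busy}\}$. The drift of its queue length is therefore
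\begin{equation}\label{eq:drift}
f_j-(1-h_j)\,I\{\text{it is busy}\}.
\end{equation}
Put $\varphi=\rho_\cA\br_\cC$, $\psi=\rho_\cB\br_\cA$, and $e_r=\rho_{(r,K)}$, and note that $\varphi+\psi\le1$. The classes $\cA,\cB,\cC,\cG$ have hold zero and feeds
\begin{equation}\label{eq:ring}
f_\cA=\br_\cB\big(12\rho_\cC\rho_\cG+\tfrac12\br_\cC\big),\qquad
f_\cB=12\varphi,\qquad f_\cC=12\psi,\qquad f_\cG=3\psi\rho_\cO.
\end{equation}
For the remaining classes,
\begin{align}
f_{(r,i)}&=\br_\cA\,\bar e_{r-2}\,\widehat\Psi_i(\rho_{(r-1,\cdot)})+I\{r=0\}\,\varphi g_i,
&h_{(r,i)}&=\psi e_{r-1}+I\{r=0\}\,\varphi,\label{eq:bank}\\
f_\cO&=\gamma\sum_r\bar e_{r-1}\,\rho_{(r,H)}\,\br_{(r,U)}\,\br_{(r+1,F)},
&h_\cO&=\psi.\label{eq:out}
\end{align}
When $\psi=1$, each bank waits for the clock of the preceding bank to run out, and then drains while feeding the next bank. The fuse in~\eqref{eq:out} will prevent early steps of the program from affecting the output.

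\subsection{The querying and assignment rules}

Each rate above is a finite sum of \emph{clauses}. A clause has a target class and a weight $\omega\ge0$. It prescribes the statuses of at most five sampled servers from classes other than the target, and possibly the status of the target server. It contributes $\omega$ times the probability that these statuses are observed. No clause depends on $m$.

Add $s_1$ sink classes, with $s_1$ so large that
\[
s_0^{d-1}\sum_{\text{clauses}}\omega\ \le\ \Lambda\ <\ s_1.
\]
This is possible because $\lambda s_1\le\Lambda\le\lambda(1+\delta)(s_0+s_1)$. The querying rule draws one uniformly random sink class and, independently, $d-1$ uniformly random non-sink classes. It belongs to $\IND$.

Since $d-1\ge6$, we can associate with each clause a multiset of $d-1$ non-sink classes that contains its target exactly once, along with the classes that it samples. This multiset is drawn with some probability $p'\ge s_0^{-(d-1)}$. When it is drawn, the dispatcher selects the clause with probability $\omega/(\Lambda p')$. These selection probabilities sum to at most one. The dispatcher takes the clause's samples uniformly from the queried servers of the relevant classes, and sends the job to the target if all statuses match. In every other case the job goes to the queried sink.

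This rule belongs to $\CID$. A given server of the target class is the queried one with probability $1/m$, so each clause contributes exactly its prescribed rate. A sink server receives jobs at rate at most $\Lambda/s_1<1$, so its drift when busy is negative and bounded away from zero. If $v$ and $w$ are rational, then the design is rational and can be computed from the program.

\section{Analysis of the policy}\label{sec:analysis}

\begin{theorem}\label{thm:flag}
Consider the design of Section~\ref{sec:policy} at size $m\ge d$, and the run of its program on input $m$.
\begin{enumerate}
\item If the flag is eventually always down, the design is stable, has finite mean response time, and empties in finite expected time from every state.
\item If the flag is eventually always up, the design is transient.
\item If, for infinitely many $n$, the flag is up at all steps from $n$ to $2^{n^2}$, the design is not stable.
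\end{enumerate}
\end{theorem}

We prove this through a sequence of lemmas. Throughout, $m$ is fixed, and constants, including those implicit in $O(\cdot)$, may depend on $m$ and the design. We write $|x|$ for the longest queue in state $x$.

\subsection{Measuring the number of servers}

Once a gauge server holds at most one job, it does so forever. On such states the gauge is an autonomous, irreducible, finite Markov chain. Let $g_i^*$ be the stationary mean of $g_i$.

\begin{lemma}\label{lem:gauge}
The number $\kappa=g^*_{I_+}-g^*_{I_-}$ is positive, and $g^*_{I_0}=m\kappa$.
\end{lemma}

\begin{proof}
In steady state, servers of the same class are exchangeable, so we may take $\pi_1,\pi_2,\pi_3$ to refer to fixed servers. Balancing the flows out of and into the event $\{\pi_1=\pi_3=1\}$ gives
\[
(\mu_\cP+\mu_\cR)\,\ep[\pi_1\pi_3]=\ep[\bar\pi_1\pi_3]+\ep[\pi_1\bar\pi_3\rho_\cP].
\]
One of the $m$ terms in the average $\rho_\cP$ is $\pi_1$ itself. Hence
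\[
\ep[\pi_1\bar\pi_3\rho_\cP]
=\frac1m\ep[\pi_1\bar\pi_3]+\frac{m-1}m\ep[\pi_1\pi_2\bar\pi_3]
=\ep[\pi_1\pi_2\bar\pi_3]+\frac1m\ep[\pi_1\bar\pi_2\bar\pi_3].
\]
This gives $\kappa=g^*_{I_0}/m$, which is positive by irreducibility.
\end{proof}

For a scale $N$, define the \emph{ideal run} by $x^0=Ng^*$ and $x^{n+1}=\Psi(x^n)$. Its clock and fuse are
\[
x^n_K=S_n:=\gamma^nN,\qquad x^n_F=z_n:=\theta^nN/2.
\]
Every coordinate other than the clock is at most $S_n/2$. By Lemma~\ref{lem:gauge} and the homogeneity of gates, the program registers satisfy
\begin{equation}\label{eq:ideal}
x^n_i=u_n\,y^n_i\quad(n\ge1),\qquad u_n:=\kappa L^{-n}S_n,
\end{equation}
where $y^n$ is the run on input $m$.

\subsection{Sample path estimates}

Each queue length is the sum of its initial value, its integrated drift, and a martingale with unit jumps at bounded rates. Call a time interval \emph{$\xi$-calm} if each of these martingales changes by at most $\xi$ between any two times in it. If the gauge begins the interval with at most one job per server, we require the same of the processes $\int(g_i-g_i^*)\,dt$. By the Poisson equation for a finite chain, each of these processes is a bounded term plus a martingale with bounded jumps at bounded rates. The exponential martingale inequality thus gives constants $c,c'>0$ such that, for any stopping time $\sigma$ and $1\le\xi\le T$,
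\begin{equation}\label{eq:calm}
\pr\big([\sigma,\sigma+T]\text{ is not $\xi$-calm}\mid\text{the past at }\sigma\big)\le c'e^{-c\xi^2/T}.
\end{equation}
The \emph{spread} of a class is the difference between its longest and shortest queues.

\begin{lemma}\label{lem:basic}
The following hold, where $\xi\ge1$.
\begin{enumerate}
\item An idle ring or processor server stays idle while its feed is zero. An empty processor stays empty while $\varphi=0$.
\item Suppose that a server begins a $\xi$-calm interval with $x$ jobs and has drift at most $-a<0$ whenever it is busy. After time $t$ in the interval, it holds at most $(x-at)^++\xi+1$ jobs. If $at\ge x+\xi$, it has been idle.
\item On a $\xi$-calm interval, the spread of a ring or processor class increases by at most $2\xi+1$.
\item When $\varphi=0$, the total number $Y$ of jobs in the banks and $\cO$ has nonpositive drift. When $\varphi=\psi=0$, the total number of jobs in the processor has drift at most $-\frac12$ unless it is zero.
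\item A busy processor server has drift at most $3\varphi+3\psi-\frac34$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1 and 5 can be read from~\eqref{eq:drift}--\eqref{eq:out}. For item 2, integrate the drift from the start of the current busy period, or from the start of the interval if that is later. For item 3, note that by~\eqref{eq:drift} the longer of two queues in a class never has the larger drift, and integrate from the last time they were equal, or from the start of the interval.

For item 4, every monomial of $\widehat\Psi$ has a factor $z_j$. The feeds driven by bank $r$, including its term in $f_\cO$, therefore total at most $4\gamma\bar e_{r-1}\sum_i\rho_{(r,i)}$. When $\varphi=0$ there is no other feed into the banks or $\cO$, and $1-h_{(r,i)}\ge\bar e_{r-1}$. Summing~\eqref{eq:drift} proves the first claim. If also $\psi=0$, then $f_\cG$ and all holds vanish, so the total drift is at most $-(1-4\gamma)$ times the number of busy processor servers.
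\end{proof}

We use items 1 and 2 without further mention. The next lemma shows that a large backlog in $\cC$ erases the processor.

\begin{lemma}\label{lem:flush}
Let $\zeta\ge1$. Suppose that at time $t_0$ each $\cC$ server holds $V+O(\zeta)$ jobs, each $\cB$ server holds $O(\zeta)$, and each processor server holds at most $V/4+O(\zeta)$. Suppose that $[t_0,t_0+2V]$ is $\zeta$-calm and that $V/\zeta$ is sufficiently large. Let $t'$ be the first time after $t_0$ that a $\cC$ server is idle. Then $t'=t_0+V+O(\zeta)$, and $\cB$ is empty from time $t_0+O(\zeta)$ to $t'$. At $t'$ the processor is empty and each $\cC$ server holds $O(\zeta)$ jobs.
\end{lemma}

\begin{proof}
Before $t'$ we have $\varphi=0$, so $\cB$ empties within time $O(\zeta)$ and stays empty. After that $\psi=0$, so $\cC$ drains at unit rate. By Lemma~\ref{lem:basic}(5), every processor server holds $O(\zeta)$ jobs at time $t_0+V/2$. By Lemma~\ref{lem:basic}(4), the processor empties within a further time $O(\zeta)$, and it then stays empty.
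\end{proof}

\subsection{Running the program}

Put $c_0=1/(200\log(1/\gamma))$. The \emph{window} at scale $N$ is the set of steps $n$ with $c_0\log N\le n\le\log N$.

\begin{lemma}\label{lem:run}
Consider the chain obtained by replacing $\rho_\cB$ with $1$ in all feeds and holds. Suppose that initially each $\cA$ server holds $O(N^{0.52})$ jobs, each $(0,i)$ server holds $x^0_i+O(N^{0.52})$, and banks $1,2,3$ and the classes $(0,H)$ and $\cO$ are empty. With probability $1-O(N^{-0.05})$:
\begin{enumerate}
\item if the flag is down throughout the window, then $\cO$ is nonempty for a total time of at most $N^{0.9}$, and the banks and $\cO$ are empty from time $2N$ on;
\item if the flag is up throughout the window, then all $\cO$ servers are busy throughout $[2N,12N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this chain $f_\cA=0$, and once $\cA$ is empty we have $\varphi=0$ and $\psi=1$ forever. Estimate~\eqref{eq:calm} and Lemma~\ref{lem:basic} still apply.

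Let $n^*$ be the least $n$ with $S_n\le N^{0.4}$, and set $\varepsilon_n=6^nN^{-0.15}S_n$. For large $N$ we have $n^*\le\log N$. For $n\le n^*$ we have $S_n\ge\gamma N^{0.4}$ and $6^n\le L^n\le LN^{0.006}$. Hence, uniformly in $n\le n^*$,
\begin{equation}\label{eq:scales}
S_n^{0.58}=o(\varepsilon_n),\qquad \varepsilon_n=o(u_n),\qquad u_n\le S_n.
\end{equation}

\medskip\noindent\textbf{Tracking the ideal run.}
Let $\sigma_0=0$, and let $\sigma_{n+1}$ be the first time after $\sigma_n$ that an $(n,K)$ server is idle. We call $[\sigma_n,\sigma_{n+1})$ \emph{stage $n$}. A state is \emph{$n$-good} if:
\begin{itemize}
\item banks $n+1$ and $n+2$ are empty, as are all classes of bank $n-1$ other than its clock;
\item the servers of $(n-1,K)$ and $\cA$ hold at most $S_n^{0.57}$ jobs, and $\cA$ is empty if $n\ge1$;
\item each $(n,i)$ queue is within $\varepsilon_n$ of $x^n_i$, and the spread of $(n,K)$ is at most $S_n^{0.56}$.
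\end{itemize}
The initial state is $0$-good. Suppose that $n<n^*$, that $X(\sigma_n)$ is $n$-good, and that $[\sigma_n,\sigma_n+2S_n]$ is $S_n^{0.55}$-calm. We show that $X(\sigma_{n+1})$ is $(n+1)$-good. Write $S=S_n$, $\Delta=2S^{0.57}$, and $\eta=\varepsilon_n+S^{0.58}$, and measure time $t$ from $\sigma_n$.

During the stage $e_n=1$, so bank $n+2$ has no feed and stays empty. Consequently bank $n+3$, which is bank $n-1$, has neither feed nor hold. (The terms of~\eqref{eq:bank} that contain $\varphi$ can be nonzero only when $n=0$, and then affect only bank $n$.) Thus $\cA$ and bank $n-1$ are empty for $t\ge\Delta$. From then on, bank $n$ has neither feed nor hold, while class $(n+1,i)$ has hold $1$ and feed $\widehat\Psi_i(\rho_{(n,\cdot)})$.

Drifts are bounded before time $\Delta$. It follows that, within the stage,
\begin{equation}\label{eq:status}
\text{each $(n,i)$ server is busy for $t<x_i^n-\eta$ and idle for $t>x^n_i+\eta$.}
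\end{equation}
In particular, the length of the stage is within $\eta$ of $S$, and at its end only the clock of bank $n$ can be nonempty. By Lemma~\ref{lem:basic}(3), the servers of this clock then hold at most $S^{0.56}+2S^{0.55}+1\le S_{n+1}^{0.57}$ jobs. Likewise, the spread of $(n+1,K)$ is at most $2S^{0.55}+1\le S_{n+1}^{0.56}$.

By~\eqref{eq:status}, each monomial in the feed of bank $n+1$ agrees with its counterpart in~\eqref{eq:layer}, except when $t\le\Delta$ or $t$ is within $\eta$ of one of at most two coordinates of $x^n$. The integrated feed of $(n+1,i)$ is therefore within $5\gamma\eta$ of $\Psi_i(x^n)$. At the end of the stage, each $(n+1,i)$ queue differs from $x_i^{n+1}$ by at most
\[
5\gamma\eta+\Delta+S^{0.55}\le6\gamma\varepsilon_n=\varepsilon_{n+1},
\]
by~\eqref{eq:scales}. This proves the induction step.

By~\eqref{eq:calm}, with probability $1-O(1/N)$ this description holds for all stages $n<n^*$, and then $\sigma_{n^*}\le1.5N$. In such a stage, only the term $r=n$ of~\eqref{eq:out} can be nonzero, because $\bar e_n=0$ and the classes $(n+2,H)$ and $(n-1,H)$ are empty.

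\medskip\noindent\textbf{The flag is down in the window.}
We claim that $f_\cO=0$ before $\sigma_{n^*}$. In stage $0$, the class $(0,H)$ stays empty. If $n$ is in the window, then $x^n_H=0$ and $x_U^n=u_n>2\eta$ by~\eqref{eq:ideal}. By~\eqref{eq:status}, the class $(n,H)$ is then empty whenever an $(n,U)$ server is idle.

It remains to consider $1\le n<c_0\log N$. Here
\[
z_n/\varepsilon_n\ge\tfrac12\gamma^{20n}N^{0.15}\ge\tfrac12N^{0.05},
\]
so $\eta=o(u_n\wedge z_n)$. An $(n,U)$ server can be idle only when $t\ge u_n-\eta$. At any such time in the stage, each $(n+1,F)$ server holds at least
\[
\theta\big((u_n\wedge z_n)-\eta-\Delta\big)-\Delta-S^{0.55}>0
\]
jobs. Hence $\br_{(n+1,F)}=0$, which proves the claim.

At time $\sigma_{n^*}$, then, $\cO$ has never been busy and $Y=O(N^{0.4})$. From this time on, $Y$ is a supermartingale by Lemma~\ref{lem:basic}(4). It has unit jumps, at total rate at least $1$ while it is positive, and it is absorbed at zero. Let $D=\lceil N^{0.45}\rceil$. The probability that $Y$ reaches $D$ is $O(N^{-0.05})$. While $0<Y<D$, the drift of $Y(2D-Y)$ is at most $-1$, so the expected time to leave this range is $O(N^{0.85})$. Thus $Y$ vanishes within time $N^{0.9}$ with probability $1-O(N^{-0.05})$. This proves item 1.

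\medskip\noindent\textbf{The flag is up in the window.}
Let $n_1=\lfloor\log N/(10\log(1/\gamma))\rfloor$. For large $N$, this step is in the window and is less than $n^*$. Moreover, $u_{n_1}\ge\kappa N^{0.89}$ and $\theta^{n_1}=O(N^{-2})$.

Let $Z_n$ be the number of jobs in $(n,F)$ at time $\sigma_n$. Let $\mathcal G_n$ be the event that $\sigma_j<\infty$ and $X(\sigma_j)$ is $j$-good for all $j\le n$. On $\mathcal G_n$ with $n\ge1$, the class $(n,F)$ has no feed during stage $n$, whether or not the stage is calm. Since $1-h_{(n,F)}\ge\bar e_{n-1}$, the process
\[
\theta\cdot\big(\text{jobs in }(n,F)\big)+\big(\text{jobs in }(n+1,F)\big)
\]
is a nonnegative supermartingale during that stage. Optional stopping gives
\[
\ep[Z_{n+1};\mathcal G_{n+1}]\le\theta\,\ep[Z_n;\mathcal G_n].
\]
As $Z_1=O(N)$ on $\mathcal G_1$, we obtain $\pr(Z_{n_1}\ge1,\ \mathcal G_{n_1})=O(1/N)$.

If $Z_{n_1}=0$, then $(n_1+1,F)$ is empty throughout stage $n_1$. We have $x^{n_1}_H=2u_{n_1}$ and $x^{n_1}_U=u_{n_1}$, so by~\eqref{eq:status} the integral of $f_\cO$ over this stage is at least $\gamma u_{n_1}/2$. After $\sigma_1$, the drift of each $\cO$ server is $f_\cO\ge0$. If $[0,12N]$ is $N^{0.51}$-calm, all $\cO$ servers are therefore busy from $\sigma_{n_1+1}$ until $12N$. Together with~\eqref{eq:calm}, this proves item 2.
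\end{proof}

\subsection{One turn of the ring}

\begin{definition}
A state is an \emph{$N$-start} if $\cB$ and the processor are empty, each gauge server holds at most one job, each sink or $\cC$ server holds at most $N^{0.52}$ jobs, and each $\cA$ queue is within $N^{0.52}$ of $N$.
\end{definition}

\begin{lemma}\label{lem:round}
For large $N$, from any $N$-start, the following hold with probability at least $1-N^{-0.01}$.
\begin{enumerate}
\item If the flag is down throughout the window, then $|X|\le N^{0.6}$ at some time before $140N$.
\item If the flag is up throughout the window, then before it empties, the system reaches an $N'$-start with $N'\ge2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=N^{0.52}$. By~\eqref{eq:calm}, we may work on the event that $[0,400N]$ is $N^{0.51}$-calm. The sink queues are then $O(N^{0.51})$ from time $N$ on.

Let $t_A$ be the first time that an $\cA$ server is idle. Before $t_A$ we have $\br_\cA=0$. Hence $\cC$ empties within time $O(\zeta)$, after which $\varphi=1$. Within a further time $O(\zeta)$, all $\cB$ servers become and remain busy, so that $f_\cA=0$. It follows that $t_A=N+O(\zeta)$. At this time, the queue lengths in $\cA$, $\cB$, and $(0,i)$ are $0$, $11N$, and $Ng_i^*$, respectively, up to $O(\zeta)$. Banks $1,2,3$ and the classes $(0,H),\cO,\cG$ have had no feed and are empty.

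Let $t_B$ be the first time after $t_A$ that a $\cB$ server is idle. On $[t_A,t_B)$ we have $\rho_\cB=1$, so the system can be coupled to agree with the chain of Lemma~\ref{lem:run}. We also work on the event given by that lemma. The class $\cA$ empties within time $O(\zeta)$, after which $\varphi=0$ and $\psi=1$. Hence $t_B=12N+O(\zeta)$. At that time $\cA$ is empty, the $\cB$ queues are $O(\zeta)$, and the $\cC$ queues are $121N+O(\zeta)$. By Lemma~\ref{lem:basic}(5), each processor queue is at most $\frac94\cdot12N+O(\zeta)$, and $27<121/4$.

Lemma~\ref{lem:flush} now applies with $V=121N$. A $\cC$ server next becomes idle at a time $t_C=133N+O(\zeta)$, when $\cB$ and the processor are empty. Since $\cC$ was empty at $t_A$, Lemma~\ref{lem:basic}(3) shows that its queues are $O(N^{0.51})$ at $t_C$.

Suppose that the flag is down. The integrated feed of $\cG$ is at most $3N^{0.9}$ and ends by time $t_A+2N$. The whole processor is therefore empty at $t_B$, and stays empty until $t_C$. On $[t_B,t_C)$ we have $\rho_\cG=\br_\cC=0$, so $\cA$ also stays empty. This proves item 1.

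Suppose that the flag is up. Then $f_\cG=3$ on $[t_A+2N,t_B)$, so each $\cG$ server holds at least $18N-O(\zeta)$ jobs at $t_B$. Consequently $f_\cA=12$ for a time of at least $18N-O(\zeta)$ within $[t_B,t_C)$. At $t_C$, each $\cA$ server holds at least $216N-121N-O(\zeta)$ jobs. The spread of $\cA$ is $O(N^{0.51})$, because $\cA$ was empty at $t_B$. Thus $X(t_C)$ is an $N'$-start with $N'\ge2N$. The classes $\cA$, $\cB$, and $\cC$ were busy in turn throughout $[0,t_C)$, so the system did not empty.
\end{proof}

\subsection{Stability}

We next show that an arbitrary large state either shrinks or leads to a start.

\begin{lemma}\label{lem:global}
There is a constant $c_1$ with the following property. From a state $x$ with $|x|=N$, with probability tending to $1$ uniformly as $N\to\infty$, by time $c_1N$ the system visits either a state with $|X|\le N/2$ or an $N'$-start with $N/3\le N'\le c_1N$.
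\end{lemma}

\begin{proof}
Let $\xi=N^{0.51}$, and suppose that $[0,c_1N]$ is $\xi$-calm. All times and queue lengths below are bounded by fixed multiples of $N$, and we choose $c_1$ larger than these multiples. Order the ring cyclically as $\cA,\cB,\cC$. By~\eqref{eq:ring}, each ring class $j$ satisfies
\begin{equation}\label{eq:cyclic}
f_{j-1}\le12\br_j,\qquad f_j\le\tfrac12+12\rho_{j-1}.
\end{equation}

\medskip\noindent\textbf{The queues within a ring class equalize.}
Suppose that a class-$j$ server is busy throughout $[0,t]$. Compare it with any other class-$j$ server, at the last time that the latter is idle. By~\eqref{eq:drift}, the latter has been idle for a total time of at most $N+2\xi\le2N$. Using~\eqref{eq:cyclic} and~\eqref{eq:drift}, we obtain in turn
\[
\int_0^t\br_j\le2N,\qquad\int_0^tf_{j-1}\le24N,\qquad
\int_0^t\rho_{j-1}\le26N,\qquad\int_0^tf_j\le\frac t2+312N.
\]
The always-busy server satisfies $0\le N+\int_0^tf_j-t+\xi$, so $t<700N$.

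Let $t_1\ge700N$ be a fixed multiple of $N$, large enough that from $t_1$ on the sink queues are $O(\xi)$ and the gauge queues are at most one. Every ring server has been idle by $t_1$. Thus, for $t\ge t_1$, each queue of ring class $j$ equals $W_j(t)+O(\xi)$, where
\[
W_j(t)=\max_{0\le t'\le t}\int_{t'}^t(f_j-1)\ \le\ 11t.
\]
Indeed, the lower bound follows by integrating the drift from any $t'$, and the upper bound by integrating from the start of the current busy period.

\medskip\noindent\textbf{The ring dominates the processor.}
The bound in Lemma~\ref{lem:basic}(5) equals $\frac14(f_\cB-1)+\frac14(f_\cC-1)-\frac14$. Integrate it over the current busy period of a processor server. For $t\ge t_1$, this shows that the server holds at most
\begin{equation}\label{eq:dominate}
\tfrac14\big(W_\cB(t)+W_\cC(t)\big)+O(\xi)
\end{equation}
jobs. If the server has never been idle, the term $-t/4$ absorbs its initial queue.

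\medskip\noindent\textbf{The backlog rotates.}
Assume that $|X|>N/2$ throughout. By~\eqref{eq:dominate}, $\max_jW_j(t)\ge N/3$ for $t\ge t_1$. Take such a time $t$ and a class $j$ attaining the maximum. Let $t'$ be the next time that a class-$j$ server is idle.

On $[t,t')$ we have $f_{j-1}=0$ by~\eqref{eq:cyclic}. So class $j-1$ drains at unit rate, and once it is empty, $f_j\le\frac12$. It follows that
\[
W_j(t)-O(\xi)\le t'-t\le25W_j(t)+O(\xi).
\]
Since $W_{j-1}(t)\le W_j(t)$, both $W_{j-1}(t')$ and $W_j(t')$ are $O(\xi)$. Hence class $j+1$ attains the maximum at $t'$.

Starting at $t_1$ and applying this step at most three times, we reach a time at which $W_\cA$ and $W_\cB$ are $O(\xi)$ and $V:=W_\cC\ge N/3$. By~\eqref{eq:dominate}, Lemma~\ref{lem:flush} applies with $\zeta=\xi$. At its conclusion, $\cB$ and the processor are empty, and all queues outside $\cA$ are $O(\xi)$. The state is then an $N'$-start with $N'=W_\cA\ge N/3$.
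\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flag}]
We take the three items in order.

\emph{Item 1.} At all large scales, the flag is down throughout the window. Start from a state $x$ with $|x|=N$. Let $\tau$ be the minimum of $141c_1N$ and the first time that $|X|\le N/2$. By Lemmas~\ref{lem:global} and~\ref{lem:round} and the strong Markov property, $\pr(|X(\tau)|>N/2)\to0$ uniformly as $N\to\infty$. Up to time $\tau$, $|X|$ is at most $N$ plus a Poisson variable of mean $O(N)$. By the Cauchy--Schwarz inequality, there is thus an $N_0$ such that, whenever $|x|\ge N_0$,
\[
\ep_x|X(\tau)|^2\le\tfrac12|x|^2,\qquad
\ep_x\int_0^\tau(1+|X|)\,dt=O(|x|^2).
\]
Iterating, the expected integral of $1+|X|$ until the finite set $\{|X|<N_0\}$ is reached is $O(|x|^2)$.

From that set, the system empties within one time unit with probability bounded below, and the second moment of $|X|$ after one time unit is bounded. Repeated trials show that the expected integral of $1+|X|$ until the system empties is finite from every state. Hence the empty state is positive recurrent and the stationary mean number of jobs is finite. Little's law gives a finite mean response time.

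\emph{Item 2.} When $\cB$ and $\cC$ are empty, $f_\cA=\frac12$. The total transition rate is bounded. So there is a $p_0>0$ such that, with probability at least $p_0^N$, the first $mN$ transitions from the empty state place $N$ jobs at each $\cA$ server. The result is an $N$-start. For large $N$, Lemma~\ref{lem:round}(2) then applies again and again, with total failure probability at most
\[
\sum_{j\ge0}(2^jN)^{-0.01}\le\tfrac12.
\]
Thus, with positive probability, the system never empties again.

\emph{Item 3.} Take a large $n$ as in the hypothesis, and put $N=\lceil e^{n/c_0}\rceil$. The flag is up throughout the window at every scale from $N$ to $\exp(2^{n^2})$. As in item 2, with probability at least $p_0^N/2$, an excursion from the empty state reaches an $N'$-start with $N'>\exp(2^{n^2})$. The expected number of arrivals in an excursion is therefore at least $p_0^N\exp(2^{n^2})/4$. This tends to infinity with $n$. Since the arrival rate is constant, the expected return time is infinite.
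\end{proof}

\section{Finding a policy with a prescribed spectrum}\label{sec:finding}

It remains to write suitable programs.

\subsection{Counter machines}

A counter machine has finitely many instructions and finitely many counters with values in $\{0,1,\ldots\}$. An \emph{increment} instruction adds one to a counter and jumps. A \emph{test} instruction makes one jump if its counter is zero, and otherwise decrements the counter and makes another jump. Such machines can carry out any algorithm~\cite{Minsky}. Ours run forever, start with $m$ in the first counter and zero in the others, and have a set of \emph{marked} instructions.

\begin{lemma}\label{lem:machine}
From a counter machine one can compute a program, with integer $v$ and $w$, whose flag is up exactly when the current instruction is marked.
\end{lemma}

\begin{proof}
Use a register $\chi_q$ to indicate that the current instruction is $q$, a register $C_i$ for counter $i$, and a register $D_i$ to indicate that the current instruction tests counter $i$. To each jump out of $q$ assign a gate: $\chi_q$ for an increment, $(\chi_q-C_i)^+$ for the zero branch of a test of counter $i$, and $\chi_q\wedge C_i$ for its other branch. This gate equals $1$ if the jump is taken and $0$ otherwise.

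The new value of $\chi_q$ is the sum of the gates of the jumps into $q$. The new $D_i$ is the corresponding sum over jumps into tests of counter $i$. The new $H$ is twice the sum over jumps into marked instructions, and $U$ is unchanged. The new $C_i$ is $(C_i-D_i)^+$ plus the sum of $\chi_q$ over the instructions $q$ that increment counter $i$. Finally, let $v$ encode the initial configuration with empty counters, and let $w$ be the unit vector of $C_1$.
\end{proof}

\subsection{Arbitrary spectra}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
If $\Ecal$ is decidable, use a machine that decides whether $m\in\Ecal$, and then enters an unmarked loop if so and a marked loop if not. Lemma~\ref{lem:machine} and Theorem~\ref{thm:flag} give a rational design with the required properties.

For general $\Ecal$, add registers $\nu,\tilde\nu,J$ with the updates
\[
\nu\leftarrow3(\nu\wedge\tilde\nu),\qquad
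\tilde\nu\leftarrow3(U-\nu)^++3(U-\tilde\nu)^+,\qquad
J\leftarrow(\nu-\tilde\nu)^+.
\]
If $\nu\in[0,1]\cup[2,3]$, the relation $\nu+\tilde\nu=3$ is preserved. The new $J$ is then $0$ if $\nu\in[0,1]$, and at least $1$ if $\nu\in[2,3]$. The map $\nu\mapsto3\min(\nu,3-\nu)$ sends each of these two intervals onto $[0,3]$. By nested compact intervals, the initial value of $\nu$ can be chosen so that its orbit visits them in any prescribed infinite sequence.

The machine can branch on $J$ using the gates $(\chi_q-J)^+$ and $\chi_q\wedge J$. Let it count its input down to zero and then branch on $J$, into an unmarked loop or a marked loop. This branch occurs at step $m+2$. Choose the sequence so that the unmarked loop is entered exactly when $m\in\Ecal$, and apply Theorem~\ref{thm:flag}.
\end{proof}

\subsection{Spectra of rational designs}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Given a rational design and $m$, uniformize the chain at a rational rate, and let $\tau_m$ be the number of steps needed to return to the empty state. The rational number $\ep[\tau_m\wedge b]$ is computable from $m$ and $b$. The design is stable at size $m$ if and only if there is an integer $a$ with $\ep[\tau_m\wedge b]\le a$ for all $b$. So its spectrum is $\Sigma^0_2$.

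Conversely, let $\Ecal=\{m\colon\exists a\,\forall b\ Q(m,a,b)\}$ with $Q$ decidable. For $a=0,1,\ldots$ in turn, let a machine use unmarked instructions to search for a $b$ at which $Q(m,a,b)$ fails. Each time it finds one, it executes a marked delay routine before moving to the next $a$.

The machine also keeps an upper bound on its running time in a spare counter. (Copying this counter takes time linear in its value, which is accounted for by multiplying the value by a constant.) It can therefore ensure that a delay begun at step $n$ lasts at least until step $2^{n^2}$.

If $m\in\Ecal$, some search never ends, and the flag is eventually always down. If $m\notin\Ecal$, there are infinitely many delays. By Lemma~\ref{lem:machine} and items 1 and 3 of Theorem~\ref{thm:flag}, the resulting rational design has spectrum $\Ecal$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
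The property has the form $\exists M\,\forall m\ge M\,\exists a\,\forall b\colon\ep[\tau_m\wedge b]\le a$, so it is $\Sigma^0_4$. Cofiniteness of a computably enumerable set is $\Sigma_3^0$-complete~\cite[Chapter~IV]{Soare}. Relativizing to the halting problem, cofiniteness of a $\Sigma^0_2$ set, given by an index, is $\Sigma^0_4$-complete. From such an index, the preceding proof computes a rational design whose spectrum agrees with the set on $\{d,d+1,\ldots\}$. This gives the required reduction.
\end{proof}

\begin{remark}
When $\Ecal$ consists of the even numbers, the design is stable at arbitrarily large sizes and transient at arbitrarily large sizes. Whichever verdict a mean-field analysis gives for this design, it is wrong for infinitely many $m$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the possible stability spectra of $\DP{\GEN}{\CID}$ policies with exponential servers, equal class sizes, and $d\ge7$. Every set of sizes $m\ge d$ occurs, and the sets that occur with rational parameters are exactly the $\Sigma^0_2$ sets. Being static, symmetric within classes, and blind to queue lengths therefore does not ensure that stability carries over from one size to another. Any such guarantee needs a further assumption on the policy or the system.

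Several questions remain. Our construction relies on keeping some classes exactly empty. It does not cover uniform querying, which sometimes forces a job into every class, or the pruned rules of~\cite{ADGW}. We do not know whether spectra must be finite or cofinite under either restriction.

The range $2\le d\le6$ is also open. For $d=1$, each server is an M/M/1 queue whose load does not depend on $m$, so a design is stable at all sizes or at none. Finally, our bounds on mean response time depend on $m$. It would be interesting to know which spectra are possible if the mean response time must stay bounded across the stable sizes.

\appendix
\section{Appendix: Table of notation}

\begin{center}
\begin{tabular}{ll}
\toprule
$m$ & Number of servers in each class\\
$\rho_j,\ \br_j$ & Current busy and idle fractions of class $j$\\
$f_j,\ h_j$ & Feed and hold of class $j$\\
$\cP,\cR$ & Gauge classes\\
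$\cA,\cB,\cC$ & Ring classes\\
$(r,i),\ \cO,\ \cG$ & Processor classes: register $i$ of bank $r$, and the two outputs\\
$U,\ H,\ K,\ F$ & Unit, flag, clock, and fuse registers\\
$\varphi,\ \psi,\ e_r$ & $\rho_\cA\br_\cC$,\ \ $\rho_\cB\br_\cA$,\ \ $\rho_{(r,K)}$\\
$S_n,\ z_n,\ u_n$ & Ideal clock, fuse, and unit at step $n$\\
$\varepsilon_n$ & Error allowed at step $n$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
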